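# GiRaF: Graded Return Frames and the Size of Approximate Bellman Sketches

Claude

*Autonomous unpublished manuscript*

## Abstract

Many distributional reinforcement learning algorithms summarize the return of each state by a short vector that is updated linearly. Only moments can be computed exactly in this way, but it has not been known how long the vector must be to compute a given statistic approximately. We answer this question for every continuous utility at long horizons. Up to logarithmic factors and a factor of two in accuracy, the minimal length is the degree needed to approximate the utility *locally* by polynomials. The lower bound allows any features, update matrices and decoder. The upper bound is attained by one family of frames, which we call GiRaF: Graded Return Frames. For conditional value-at-risk, we find the minimal length at every horizon $H$ and accuracy $\varepsilon$: it is $\widetilde\Theta(\min\{1/\varepsilon,\ H+\varepsilon^{-2/3}\})$.

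## 1 Introduction

An agent that cares about risk needs more than the mean of its return. Distributional reinforcement learning supplies further statistics by bootstrapping: each state stores a finite summary, or *sketch*, that is computed from the sketches of its successors (Bellemare et al., 2017; Rowland et al., 2019). The dimension of the sketch determines the memory used per state.

Rowland et al. (2019) proved that a finite set of expected utilities can be bootstrapped exactly only if it is equivalent to a set of moments. Every other statistic must be approximated. They bounded the approximation error of two particular representations, and Wenliang et al. (2024) extended the algorithms to arbitrary features. To our knowledge, the approximate counterpart of the classification has remained open:

> Given a utility $u$ and an accuracy $\varepsilon$, what is the smallest linear sketch that computes the expected utility of the return, and which features attain it?

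Our starting point is SaFARi, a method of Babaei et al. (2025) for building state-space models. It expands translated or dilated frame elements in the same frame, and it separates the error of representing a function from the error of repeatedly updating that representation. A Bellman backup is a translation composed with a dilation, so both ideas carry over from the time axis to the return axis. We show that the second kind of error determines the answer.

The paper contains three results.

- **A universal frame.** A dual-frame construction gives a convergent sketch for any frame. With Legendre polynomials on a graded mesh, its dimension is the local approximation degree of $u$, up to logarithms (Theorems 1 and 2).
- **A matching lower bound.** Once the horizon exceeds that degree, no linear sketch does better, for any $u$ (Theorems 3 and 4).
- **The complexity of CVaR.** For conditional value-at-risk we give bounds that match, up to logarithms, at all horizons (Theorem 5).

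Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 constructs the sketches, Section 5 proves their optimality, and Section 6 treats CVaR. All proofs are in the appendix.

## 2 Background

### 2.1 Bellman sketches

A linear sketch stores $z(s)\in\mathbb R^m$ at each state $s$ and iterates

$$z_{k+1}(s)=\mathbb E\,[\,B_R\,z_k(S')\mid s\,],\tag{1}$$

where $R$ is the reward, $S'$ is the next state, and each $B_r$ is a fixed matrix. This form includes the moment recursion of Sobel (1982), categorical dynamic programming (Rowland et al., 2018), and the Sketch-DP algorithm of Wenliang et al. (2024). Linearity makes $B_Rz_k(S')$ an unbiased target for temporal-difference learning.

Wenliang et al. choose $B_r$ by least squares, and they note that mean embeddings are related to frames. Marthe et al. (2023) and Cho et al. (2025) extend the theory of exact closedness. Statistical guarantees for particular representations appear in Peng et al. (2024), Cheng and Zhang (2026), and the recent preprints [A, B].

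### 2.2 SaFARi: state-space models from frames

HiPPO (Gu et al., 2020) tracks the polynomial coefficients of a signal on a sliding or growing window. SaFARi allows any frame, and obtains the state matrix by pairing the derivatives of frame elements with the dual frame.

A finite frame incurs *truncation error*, because the signal lies outside its span. It also incurs *mixing error*, because the discarded part would have influenced later updates. Scaled Legendre polynomials have no mixing error. The exact closedness of moments is the same phenomenon.

### 2.3 Limitations of existing theory

The exact classification gives no lower bound when $\varepsilon>0$, and a guarantee for one feature map does not rule out a much better one. We know of no earlier lower bound that applies to every linear sketch and is tight for each utility. Table 1 compares our results with the sketch that stores enough moments.

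| Statistic | Moments | Best linear sketch |
|---|---|---|
| $\mathbb E\,u(G)$, long horizon | global degree of $u$ | local degree of $u$, up to logarithms |
| Power utility with exponent $a\in(0,1)$ | $\Theta(\varepsilon^{-1/(2a)})$ | $O(\log(H/\varepsilon)\log(1/\varepsilon))$ |
| CVaR | $\Theta(1/\varepsilon)$ | $\widetilde\Theta(\min\{1/\varepsilon,H+\varepsilon^{-2/3}\})$ |

*Table 1: Dimension needed for accuracy $\varepsilon$, with returns normalized to $[-1,1]$.*

## 3 Mathematical Preliminaries

We write $c,C$ for positive constants that may change from line to line. They are absolute unless stated otherwise.

**Returns:** We consider finite Markov reward processes (MRPs) with rewards in $[-1,1]$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. The normalized return from $s$ is $G(s)=(1-\gamma)\sum_{t\ge0}\gamma^tR_t\in[-1,1]$.

**Words:** Put $b_r(g)=(1-\gamma)r+\gamma g$. For a word of rewards $w=r_1\cdots r_k$, write

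$$b_w=b_{r_1}\circ\dots\circ b_{r_k},\qquad G(w)=b_w(0),\qquad B_w=B_{r_1}\cdots B_{r_k}.$$

Then $G(ww')=G(w)+\gamma^{|w|}G(w')$.

**Definition 1.** A *linear sketch* of dimension $m\ge1$ consists of a vector $z_0\in\mathbb R^m$, a measurable family of matrices $(B_r)_{r\in[-1,1]}$, and an arbitrary decoder $D:\mathbb R^m\to\mathbb R$. It is *$\varepsilon$-accurate* for a statistic $\rho$ if, on every MRP, Eq. 1 started from $z_0(s)\equiv z_0$ converges, and

$$|D(z_\infty(s))-\rho(G(s))|\le\varepsilon\quad\text{for all }s.$$

The least such dimension is $m_\gamma(\rho,\varepsilon)$. When $\rho(G)=\mathbb E\,u(G)$, we write $m_\gamma(u,\varepsilon)$.

The sketch may depend on $\gamma$, $\rho$ and $\varepsilon$. It need not come from a feature map, and its entries may be arbitrarily large.

**Utilities:** Throughout, $u:[-1,1]\to[-1,1]$ is continuous and $0<\varepsilon\le1/2$. We fix $\delta\in(0,\varepsilon]$ such that

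$$|u(x)-u(y)|\le\varepsilon/4\quad\text{whenever }|x-y|\le\delta.\tag{2}$$

For a Hölder utility we can take $\log(1/\delta)=O(\log(1/\varepsilon))$.

**Definition 2.** For $x\in(-1,1)$, let $I_x$ be the closed interval with center $x$ and length $1-|x|$. The *local degree* $\deg_\varepsilon(u)$ is the least $n\ge1$ such that, on each $I_x$, $u$ is uniformly within $\varepsilon$ of some polynomial of degree at most $n$.

**Polynomial approximation:** Let $E_n(u)$ be the best uniform error on $[-1,1]$ at degree $n$. Jackson's theorem states that $E_n(u)\le6\,\omega_u(1/n)$, where $\omega_u$ is the modulus of continuity (Rivlin, 1969). Bernstein (1938) proved that $E_n(|g|^a)=\Theta(n^{-a})$ for fixed $a\in(0,2)$.

**Frames:** On absolutely continuous functions on $[-1,1]$ with derivative in $L^2$, define

$$\langle f,h\rangle=f(0)h(0)+\int_{-1}^1f'h',\qquad [f]=\|f'\|_{L^2}.$$

A finite family $\Phi=(\phi_1,\dots,\phi_m)^\top$, possibly redundant, is a frame for its span $V$. Its canonical dual frame $(\widetilde\phi_j)$ gives the orthogonal projection onto $V$ as $\Pi f=\sum_j\langle f,\widetilde\phi_j\rangle\phi_j$. We always assume that $V$ contains the constants.

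## 4 GiRaF

### 4.1 Formulation

Following SaFARi, we transform each frame element and pair it with the dual frame:

$$(B_r)_{ij}=\langle\phi_i\circ b_r,\widetilde\phi_j\rangle,\qquad z_0=\Phi(0).\tag{3}$$

The choice of inner product makes this stable. The seminorm $[\cdot]$ is dual to the Cramér distance, in which Bellman backups contract (Rowland et al., 2018).

**Theorem 1.** *For every frame, the sketch in Eq. 3 converges on every MRP. Let $[v]<\infty$, choose $d$ with $d^\top\Phi=\Pi v$, and let*

$$\tau=\sup_w\ \min_{f\in V}\,[\,v\circ b_w-f\,],$$

*where $w$ may be empty. Then $|d^\top z_\infty(s)-\mathbb E\,v(G(s))|\le6H\sqrt{\tau[v]}$ for all $s$.*

See Appendix A.1. The quantity $\tau$ is a truncation error for derivatives, and the theorem bounds the mixing error in terms of it.

Two known algorithms are special cases. If $V$ is the space of polynomials of degree at most $n$, then $\tau=0$ for all $v\in V$, and we recover the moment recursion. If $\Phi$ consists of hat functions on a grid containing $0$ and $\pm1$, then $\Pi$ is linear interpolation, and we recover categorical dynamic programming.

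### 4.2 The graded frame

Let $\sigma(g)=1-(1-\delta)|g|$, and let $c_0\in(0,1]$ be the absolute constant fixed in Appendix A.2. Partition $[0,1]$ at the points

$$y_0=0,\qquad y_{l+1}=\min\{1,\ y_l+c_0\sigma(y_l)/2\},$$

and reflect the partition to $[-1,0]$. Across each cell of $[0,1]$ except the last, $\sigma$ is multiplied by at most $1-c_0/4$. Since $\sigma\ge\delta$, there are $O(\log(1/\delta))$ cells. Meshes of this kind are classical in $hp$ finite elements (Gui and Babuška, 1986).

**Definition 3.** The *GiRaF of order $k$* consists of the constant function and the antiderivatives of the Legendre polynomials of degree below $k$ on each cell, extended by zero before integration. It spans the continuous piecewise polynomials of degree at most $k$.

**Theorem 2.** *The GiRaF of any order $k\ge\deg_{\varepsilon/2}(u)+C\log(H/\delta)$ is $\varepsilon$-accurate for $u$, with a linear decoder. Its dimension is $O(k\log(1/\delta))$.*

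See Appendix A.2. For given $k$ and $\delta$, only the decoder depends on $u$, so one run serves all such utilities.

### 4.3 Comparison with moments

Consider the power utility $u(g)=((1+g)/2)^a$ with fixed $a\in(0,1)$. It is analytic and bounded by $1$ on the complex disc with center $x$ and radius $1-|x|$. Its Taylor polynomial of degree $n$ therefore has error at most $2^{-n}$ on $I_x$, and GiRaF needs dimension $O(\log(H/\varepsilon)\log(1/\varepsilon))$.

A moment sketch needs $\Theta(\varepsilon^{-1/(2a)})$ coordinates, whatever its decoder. This follows from Lemma 1 below and the identity $E_n(u)=E_{2n}(|g|^{2a})$. The only exactly closed sketches can thus be exponentially larger than necessary.

## 5 Error Analysis for Arbitrary Sketches

### 5.1 Nonlinear decoders

Let $z_\circ=\lim_kB_0^kz_0$ be the sketch of an absorbing state with zero reward. The following lemma is an instance of the optimality of affine recovery for linear functionals (Sukharev, 1986).

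**Lemma 1.** *If a linear sketch is $\varepsilon$-accurate for $u$, there are $d\in\mathbb R^m$ and $d_0\in\mathbb R$ such that $|d_0+d^\top B_wz_\circ-u(G(w))|\le\varepsilon$ for every nonempty word $w$.*

See Appendix A.3.

### 5.2 Mixing errors

An oscillation of frequency $\xi$ in the utility has frequency $\gamma^t\xi$ as a function of the return $t$ steps later. The same matrices must carry all of these frequencies, and a small sketch can carry only a few. The next theorem shows that the resulting losses multiply along the trajectory.

**Theorem 3.** *Let $f(w)=d^\top B_wz$ be defined by measurable $M\times M$ matrices, with $|f(w)|\le2$ for all nonempty words. Let $q,n_0\ge1$ be integers, put $\beta=\gamma^{n_0}$, and suppose that $H\ge\max\{400M,4q\}$. There is a random nonempty word $W$ such that:*

1. *$G(W)=(1-\beta)A+\beta Y$, where $A$ is uniform on $[-1,1]$ and $Y\in[-1,1]$ is independent of $A$;*
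2. *for all $|\xi|\ge10^5Mq/\beta$,*

$$\big|\mathbb E\,f(W)e^{i\xi G(W)}\big|\le4\sqrt M\,2^{-q}.$$

See Appendix A.4. Averaging a bounded sketch output over words with the same return therefore gives an almost band-limited function.

This plays the role that symmetrization plays for Boolean functions (Minsky and Papert, 1969). Deriving dimension bounds from approximate degree also recalls the pattern matrix method (Sherstov, 2011). Section 6 shows that approximate rank alone would not suffice here.

### 5.3 The optimal dimension

**Theorem 4.** *For every $u,\varepsilon,\delta$ as in Eq. 2 and every $\gamma\in[1/2,1)$,*

$$c\,\frac{\min\{H,\ \deg_{2\varepsilon}(u)\}}{\log(1/\delta)}\ \le\ m_\gamma(u,\varepsilon)\ \le\ C\Big(\deg_{\varepsilon/2}(u)+\log\frac H\delta\Big)\log\frac1\delta .$$

See Appendix A.5. When $H\ge\deg_{2\varepsilon}(u)$, this answers the question of Section 1. A sketch designed for one utility and one discount can improve on GiRaF only by logarithmic factors in dimension and a constant factor in accuracy.

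## 6 Memory Complexity of CVaR

For $\alpha\in(0,1)$, the lower-tail conditional value-at-risk is

$$\mathrm{CVaR}_\alpha(G)=\max_{t\in[-1,1]}\Big\{t-\frac1\alpha\,\mathbb E\,(t-G)_+\Big\},\tag{4}$$

and every $\alpha$-quantile attains the maximum (Rockafellar and Uryasev, 2002).

**Theorem 5.** *Let $K=\min\{1/\varepsilon,\ H+\varepsilon^{-2/3}\}$. For all $\gamma\in[1/2,1)$ and $\varepsilon\in(0,1/2]$, with constants depending only on $\alpha$,*

$$\frac{cK}{\log(1/\varepsilon)}\le m_\gamma(\mathrm{CVaR}_\alpha,\varepsilon)\le CK\log^3(1/\varepsilon).$$

See Appendix A.6. Up to logarithms, the best error is $1/m$ while $m$ is below the horizon, and it drops to $m^{-3/2}$ once $m$ passes the horizon. The proof gives the same law for the hinge utility $(-g)_+$, so the term $H$ in Theorem 4 cannot be removed.

The upper bound uses a Fourier frame whose frequencies form random geometric progressions with ratio $\gamma$. Such progressions occur in the exponential-utility recursion of Chung and Sobel (1987). The exponent $3/2$ is familiar from sparse trigonometric approximation (see DeVore and Temlyakov, 1995).

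The theorem also separates truncation from mixing. The construction at $\gamma=1/2$ gives a space of dimension $\widetilde O(\varepsilon^{-2/3})$ that uniformly $\varepsilon$-approximates every translate of the hinge. It therefore approximates $(-b_w(g))_+$ for every word and every discount. Nevertheless, when $H\ge1/\varepsilon$, every linear sketch needs dimension $\widetilde\Omega(1/\varepsilon)$.

## 7 Conclusions

At long horizons, the cost of bootstrapping an expected utility with a linear sketch is its local polynomial degree. One graded frame attains this cost for all utilities. For CVaR, the cost is now known at every horizon.

Our bounds leave logarithmic gaps, and they do not cover nonlinear updates such as quantile dynamic programming. For a general utility, the regime in which the horizon is shorter than the local degree also remains open. Theorem 5 suggests that sparse Fourier structure matters there.

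## A Appendix

### A.1 Sketches from arbitrary frames

**Proof of Theorem 1.** Write $U_rf=f\circ b_r$. Since $1\in V$ and $\langle f,1\rangle=f(0)$, we have

$$(\Pi f)(0)=f(0),\qquad[\Pi f]\le[f],\qquad[f-\Pi f]=\min_{h\in V}[f-h].$$

A change of variables and the Cauchy–Schwarz inequality give

$$[U_rf]\le\sqrt\gamma\,[f],\qquad|(U_rf)(0)-f(0)|\le H^{-1/2}[f].\tag{A.1}$$

Let $r_1,r_2,\dots$ be the rewards along a trajectory from $s$. For any $d$, put $f_0=d^\top\Phi$ and $f_k=\Pi U_{r_k}f_{k-1}$. By Eq. 3, $f_k=d^\top B_{r_1}\cdots B_{r_k}\Phi$, so $d^\top z_k(s)=\mathbb E f_k(0)$. By Eq. A.1, $|f_{k+1}(0)-f_k(0)|\le\gamma^{k/2}[f_0]$. This proves convergence.

Now take $f_0=\Pi v$. Put $v_k=v\circ b_{r_1\cdots r_k}$ and $e_k=v_k-f_k$. Then $e_0=(I-\Pi)v$ and

$$e_k=(I-\Pi)v_k+\Pi U_{r_k}e_{k-1}.$$

The first term vanishes at $0$ and is orthogonal to the second. Hence $[e_k]^2\le\tau^2+\gamma[e_{k-1}]^2$, which gives $[e_k]\le\sqrt H\tau$. We also have $[e_k]\le[v_k]+[f_k]\le2\gamma^{k/2}[v]$.

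Finally, $e_0(0)=0$ and $e_k(0)=(U_{r_k}e_{k-1})(0)$. Using Eq. A.1, the geometric mean of the two bounds, and $\sum_j\gamma^{j/4}\le4H$, we obtain

$$|e_k(0)|\le H^{-1/2}\sum_{j\ge0}[e_j]\le4\sqrt H\,\big(2\sqrt H\,\tau[v]\big)^{1/2}\le6H\sqrt{\tau[v]}.$$

Since $v_k(0)\to v(G(s))$ boundedly, taking expectations finishes the proof. $\square$

### A.2 Accuracy of the graded frame

**Proof of Theorem 2.**

*Step 1: a smooth approximant.* For $i\in\mathbb Z$, let $s_i=(7/8)^{|i|}$ and $t_i=\operatorname{sign}(i)(1-s_i)$. The interval $J_i=[t_{i-1},t_{i+1}]$ lies in the middle half of $I_{t_i}$. Choose a polynomial $p_i$ of degree at most $k$ within $\varepsilon/2$ of $u$ on $I_{t_i}$.

A polynomial $p$ of degree at most $k$ with $|p|\le2$ on $[-1,1]$ satisfies Bernstein's bound $|p(\zeta)|\le2|\zeta+\sqrt{\zeta^2-1}|^k$, with the root chosen to maximize the modulus. For real $|y|\le1/2$ and $|\zeta-y|\le1/4$, this is at most $2e^{Ck|\zeta-y|}$. Cauchy's estimate with radius $j/(4k)$ gives $|p^{(j)}(y)|\le2(Ck)^j$ for $1\le j\le k$, and higher derivatives vanish. After rescaling,

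$$|p_i^{(j)}|\le2(Ck/s_i)^j\quad\text{on }J_i,\text{ for all }j\ge0.$$

Let $\theta_i$ be the distribution function of the average of $k+2$ independent uniform variables on $[t_i,t_{i+1}]$. It is a step function convolved with $k+2$ box kernels. Differentiating $j\le k+1$ of the kernels shows that $\theta_i\in C^{k+1}$ and

$$|\theta_i^{(j)}|\le\big(2(k+2)/(t_{i+1}-t_i)\big)^j.$$

The functions $\chi_i=\theta_{i-1}-\theta_i$ are nonnegative, are supported in $J_i$, and sum to $1$ on $(-1,1)$. At most two are nonzero at any point. Thus $\widetilde u=\sum_i\chi_ip_i$ is within $\varepsilon/2$ of $u$. By the Leibniz rule, $|\widetilde u^{(j)}(g)|\le(C_1k/(1-|g|))^j$ for $1\le j\le k+1$, with an absolute constant $C_1\ge1$.

Set $v(g)=\widetilde u((1-\delta)g)$. Then $|v-u|\le3\varepsilon/4$ by Eq. 2, and

$$|v^{(j)}(g)|\le\big(C_1k/\sigma(g)\big)^j,\qquad1\le j\le k+1.\tag{A.2}$$

*Step 2: invariance under backups.* A map $b_w$ with slope $\beta$ satisfies $|b_w(g)|\le1-\beta+\beta|g|$. Hence $\sigma(b_w(g))\ge\beta\sigma(g)$. By the chain rule, every $v\circ b_w$ also satisfies Eq. A.2.

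*Step 3: the error.* Fix $c_0=1/(2eC_1)$. On a given cell, let $\sigma_*$ be the minimum of $\sigma$. The cell has length at most $c_0\sigma_*$. The Taylor polynomial of degree $k-1$ approximates $(v\circ b_w)'$ there within

$$\Big(\frac{C_1k}{\sigma_*}\Big)^{k+1}\frac{(c_0\sigma_*)^k}{k!}\le\frac{C_1k}\delta\,2^{-k}.$$

Every piecewise polynomial of degree below $k$ is the derivative of an element of $V$. Therefore $\tau\le\sqrt2\,C_1k2^{-k}/\delta$, and also $[v]\le\sqrt2\,C_1k/\delta$.

By Theorem 1, the sketch computes $\mathbb E\,v(G(s))$ within $CHk2^{-k/2}/\delta$. This is at most $\delta/4\le\varepsilon/4$ once $k\ge C\log(H/\delta)$. $\square$

### A.3 Reduction to an affine decoder

**Proof of Lemma 1.** Let $\mu$ be a finitely supported distribution on nonempty words. Build an MRP whose initial state draws $w\sim\mu$, emits its letters along a chain, and then enters an absorbing state with zero reward. The initial state has return $G(w)$ and limiting sketch $\mathbb E_\mu B_wz_\circ$. If $\mu$ and $\nu$ give the same sketch, accuracy implies

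$$|\mathbb E_\mu u(G(w))-\mathbb E_\nu u(G(w))|\le2\varepsilon.\tag{A.3}$$

Let $\mathcal F$ be the space of functions of $w$ spanned by $1$ and the coordinates of $B_wz_\circ$. Fix a finite set of words. By linear programming duality, the uniform distance from $u\circ G$ to $\mathcal F$ on that set is the maximum of $\sum_wa_wu(G(w))$ over $a\perp\mathcal F$ with $\|a\|_1\le1$.

If $\|a\|_1=1$, then $a=(\mu-\nu)/2$ for two distributions with the same sketch. By Eq. A.3, the distance is at most $\varepsilon$.

Since $\mathcal F$ has finite dimension, restriction to some finite set of words is injective on $\mathcal F$. For each larger finite set, the $\varepsilon$-approximants form a nonempty compact subset of $\mathcal F$. These subsets have the finite intersection property, so one approximant works for all words. $\square$

### A.4 Decay of high frequencies

**Proof of Theorem 3.**

*Step 1: the random word.* Let $L=\lfloor H/(4q)\rfloor$, so that $H/8\le Lq\le H/4$. A *block* is a reward $R$ repeated $\ell$ times. Here $\ell$ is uniform on $\{L+1,\dots,2L\}$, and $R$ is independent of $\ell$ with density $1-|r|$ on $[-1,1]$. The characteristic function of $R$ is

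$$\psi(y)=\Big(\frac{\sin(y/2)}{y/2}\Big)^2\le\min\{1,4/y^2\}.$$

Let $W$ consist of $n_0$ copies of a uniform reward $A$, followed by $q+1$ independent blocks $w_1,\dots,w_{q+1}$. Claim 1 holds with $Y=G(w_1\cdots w_{q+1})$.

For $t\le2Lq$ we have $\gamma^t\ge1-t/H\ge1/2$. A block has return $a_\ell R$, where

$$a_\ell=1-\gamma^\ell\ge\frac\ell{2H}\ge\frac1{8q}.$$

*Step 2: a Hilbert norm.* We use an observability Gramian, as is standard for weighted automata (Balle et al., 2015). Let $X,X_1,X_2,\dots$ be independent copies of the block matrix $B_R^\ell$. On the complex span of all vectors $B_wz$, including $z$, define

$$\|v\|^2=\sum_{k\ge0}2^{-k}\,\mathbb E\,\big|d^\top B_A^{n_0}X_1\cdots X_kv\big|^2.$$

This is finite because $f$ is bounded. The definition gives

$$\|z\|^2\le8,\qquad\mathbb E|d^\top B_A^{n_0}v|^2\le\|v\|^2,\qquad\mathbb E\|Xv\|^2\le2\|v\|^2.\tag{A.4}$$

Apply the last two inequalities to a basis of the null space of $\|\cdot\|$. Almost surely, $d^\top B_A^{n_0}$ vanishes on that space and $X$ preserves it. We may therefore work in the quotient, which is a Hilbert space of dimension at most $M$. Summing over an orthonormal basis gives

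$$\mathbb E\|X\|_F^2\le2M.$$

*Step 3: few frequencies pass through one block.* Define

$$K_\ell(\theta)=\mathbb E_R\big[B_R^\ell\,e^{i\theta a_\ell R}\big],\qquad\kappa(\theta)=\mathbb E_\ell\|K_\ell(\theta)\|_F^2\le2M.$$

Fix $\ell$ and $\theta\ne0$. The points $y_t=\theta\gamma^ta_\ell$, for $1\le t\le2Lq$, are monotone with gaps at least $\Delta=|\theta|/(16qH)$. The random variables $e^{iy_tR}$ have Gram matrix $\psi(y_t-y_{t'})$. Its operator norm is at most its largest row sum, which is at most

$$1+\frac2\Delta\int_0^\infty\min\{1,4/y^2\}\,dy=1+\frac8\Delta.$$

This gives the large sieve inequality

$$\sum_t\big|\mathbb E\,\varphi(R)e^{iy_tR}\big|^2\le(1+8/\Delta)\,\mathbb E|\varphi(R)|^2$$

for every square-integrable $\varphi$. Apply it to each entry of $B_R^\ell$ in an orthonormal basis, and average over $\ell$:

$$S(\theta):=\sum_{t=1}^{2Lq}\kappa(\gamma^t\theta)\le2M\Big(1+\frac{128qH}{|\theta|}\Big).\tag{A.5}$$

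*Step 4: the losses multiply.* Let $v_0(\theta)=z$ and

$$v_j(\theta)=\mathbb E\big[B_{w_1\cdots w_j}z\;e^{i\theta G(w_1\cdots w_j)}\big].$$

Conditioning on the first block gives $v_j(\theta)=\mathbb E_\ell[K_\ell(\theta)v_{j-1}(\gamma^\ell\theta)]$. By Cauchy–Schwarz,

$$\|v_j(\theta)\|^2\le\kappa(\theta)\,\mathbb E_\ell\|v_{j-1}(\gamma^\ell\theta)\|^2.$$

Iterating, with $t_j=\ell_1+\dots+\ell_j$, we get

$$\|v_{q+1}(\theta)\|^2\le16M\;\mathbb E\prod_{j=1}^q\kappa(\gamma^{t_j}\theta).$$

The tuple $(t_1,\dots,t_q)$ is strictly increasing, has entries in $\{1,\dots,2Lq\}$, and takes each value with probability at most $L^{-q}$. Each increasing tuple occurs in $q!$ orders in the expansion of $S(\theta)^q$. The expectation is therefore at most

$$\frac{S(\theta)^q}{L^q\,q!}\le\Big(\frac{eS(\theta)}{Lq}\Big)^q\le\Big(\frac{16eM}H+\frac{2048\,eMq}{|\theta|}\Big)^q,$$

where we used Eq. A.5 and $Lq\ge H/8$. For $H\ge400M$ and $|\theta|\ge10^5Mq$, this is at most $4^{-q}$. Hence $\|v_{q+1}(\theta)\|\le4\sqrt M\,2^{-q}$.

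Finally,

$$\mathbb E\,f(W)e^{i\xi G(W)}=\mathbb E_A\big[e^{i\xi(1-\beta)A}\,d^\top B_A^{n_0}v_{q+1}(\beta\xi)\big].$$

By Eq. A.4, its modulus is at most $\|v_{q+1}(\beta\xi)\|$. This proves claim 2. $\square$

### A.5 From a sketch to local polynomials

**Proof of Theorem 4.** The upper bound is Theorem 2. For the lower bound, take an $\varepsilon$-accurate sketch of dimension $m$. By Lemma 1, after adding a constant coordinate, there is a function $f(w)=d^\top B_wz$ of dimension $M=m+1$ with $|f-u\circ G|\le\varepsilon$ on nonempty words. In particular, $|f|\le2$.

Set $q=\lceil\log_2(48\sqrt M/\delta^2)\rceil$. If $H<\max\{400M,4q\}$, then $H\le Cm\log(1/\delta)$ and we are done. Otherwise we claim that

$$\deg_{2\varepsilon}(u)\le CMq.\tag{A.6}$$

Fix $x\in(-1,1)$ and put $s=1-|x|$. If $s\le2\delta$, the constant $u(x)$ is a sufficient approximation on $I_x$. Suppose that $s>2\delta$. Since $\gamma\ge1/2$, we can choose $n_0\ge1$ with $\beta=\gamma^{n_0}\in(s/16,s/8]$. Take $W$ from Theorem 3.

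Let $T$ be the triangular probability density on $[-\delta/2,\delta/2]$, and define

$$h(g)=2(1-\beta)\,\mathbb E\big[f(W)\,T(g-G(W))\big].$$

For $g\in I_x$ we have $|g|+\beta+\delta/2\le1-\beta$. Integrating over $A$ first then gives

$$2(1-\beta)\,\mathbb E\,T(g-G(W))=1.$$

So $h(g)$ is an average of $f$ over words whose return is within $\delta/2$ of $g$. By Eq. 2, $|h-u|\le5\varepsilon/4$ on $I_x$.

Let $F(\xi)=\mathbb E f(W)e^{i\xi G(W)}$. Fourier inversion for $T$ gives

$$h(g)=\frac{1-\beta}\pi\int F(\xi)\,\psi(\delta\xi/2)\,e^{-i\xi g}\,d\xi,\qquad\int\psi(\delta\xi/2)\,d\xi=\frac{4\pi}\delta.$$

Put $\Xi=10^5Mq/\beta$. By Theorem 3, the frequencies $|\xi|>\Xi$ contribute at most $16\sqrt M\,2^{-q}/\delta$.

For $|\xi|\le\Xi$, replace $e^{-i\xi g}$ by its Taylor polynomial at $x$ of degree $n-1$, where $n=\lceil e\Xi s\rceil$. Note that $q\le n\le CMq$. On $I_x$ the remainder is at most $(\Xi s/2)^n/n!\le2^{-n}$. Since $|F|\le2$, the replacement changes $h$ by at most $8\cdot2^{-q}/\delta$.

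Taking real parts, we obtain a polynomial of degree below $n$ that is within $24\sqrt M\,2^{-q}/\delta\le\delta/2\le\varepsilon/2$ of $h$ on $I_x$. This proves Eq. A.6.

If $m\le1/\delta$, then $q\le C\log(1/\delta)$ and the lower bound follows. If $m>1/\delta$, Jackson's theorem and Eq. 2 give $\deg_{2\varepsilon}(u)\le\lceil1/\delta\rceil\le m$. $\square$

### A.6 Conditional value-at-risk

In this subsection, constants may depend on $\alpha$.

**Proof of the lower bound in Theorem 5.** Let $p=\min\{\alpha,1-\alpha\}$. Given a state $s$, add a new state that imitates $s$ with probability $p$, and otherwise moves with zero reward to an absorbing state with zero reward.

The new state has sketch $pz_\infty(s)+(1-p)z_\circ$. Zero is an $\alpha$-quantile of its return, so by Eq. 4 its CVaR is $-(p/\alpha)\,\mathbb E(-G(s))_+$. Thus an $\varepsilon$-accurate sketch for CVaR is, with a new decoder, $\varepsilon'$-accurate for $u(g)=(-g)_+$, where $\varepsilon'=\alpha\varepsilon/p$. We may assume $\varepsilon'\le1/2$, since otherwise $K$ is bounded.

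Bernstein's theorem on $I_0$ gives $\deg_{2\varepsilon'}(u)\ge c/\varepsilon$. Theorem 4 with $\delta=\varepsilon'/4$ then yields

$$m\ge c\min\{H,1/\varepsilon\}/\log(1/\varepsilon).\tag{A.7}$$

Next choose $n_0$ with $\beta=\gamma^{n_0}\in(1/4,1/2]$. For $x,y\in[0,1]$, take the word made of $n_0$ copies of $-\beta y$ followed by $n_0$ copies of $x$. Its utility is

$$\beta(1-\beta)(y-x)_+=\beta(1-\beta)\big(y-\min\{x,y\}\big).$$

On these words, the approximant from Lemma 1 is a kernel in $(x,y)$ of rank at most $m+1$. Hence $\min\{x,y\}$ is uniformly within $6\varepsilon'$ of a kernel of rank at most $m+2$.

The kernel $\min\{x,y\}$ has eigenvalues $(\pi(j-\frac12))^{-2}$ on $L^2[0,1]$. The Eckart–Young theorem gives

$$36\,\varepsilon'^2\ge\sum_{j>m+2}(\pi j)^{-4}\ge cm^{-3}.$$

So $m\ge c\varepsilon^{-2/3}$. Together with Eq. A.7, this proves the lower bound. $\square$

**Proof of the upper bound in Theorem 5.** We have $2(t-g)_+=|g-t|+t-g$. By Eq. 4, it suffices to compute the mean exactly and all the values $\mathbb E|G-t|$, $t\in[-1,1]$, within $C\varepsilon$, and then to rescale $\varepsilon$. Polynomials of degree $O(1/\varepsilon)$ achieve this, by Jackson's theorem and Theorem 1. We may therefore assume that

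$$N:=H+\varepsilon^{-2/3}\le1/\varepsilon.$$

*Step 1: dyadic decomposition.* Fix a smooth $\eta\ge0$ supported in $[1,4]$ such that $\sum_\lambda\eta(\xi/\lambda)=1$ for all $\xi>0$, where $\lambda$ ranges over $2^{\mathbb Z}$. For $|x|\le2$, write

$$|x|=\sum_\lambda\frac2\pi\int_0^\infty\frac{1-\cos\xi x}{\xi^2}\,\eta(\xi/\lambda)\,d\xi.$$

The terms with $\lambda>1/\varepsilon$ sum to at most $2\varepsilon$.

The terms with $\lambda<N$ involve only $\xi\le4N$. Expanding the cosine shows that their sum is within $(8N)^n/n!$ of a polynomial of degree below $n$. This error is at most $\varepsilon$ for $n=\lceil16eN\rceil$.

Each remaining term is a constant minus $\frac2{\pi\lambda}\operatorname{Re}J(\lambda x)$, where

$$J(y)=\int\chi(s)\,e^{iye^s}ds,\qquad\chi(s)=\eta(e^s)e^{-s}.$$

*Step 2: one random progression.* Let $h=\log(1/\gamma)\in[1/H,2/H]$. For $U$ uniform on $[0,1]$, define

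$$Q_U(y)=h\sum_{l\in\mathbb Z}\chi\big(h(l+U)\big)\exp\big(iye^{h(l+U)}\big).$$

Its frequencies form a geometric progression with ratio $\gamma$. By Poisson summation,

$$Q_U(y)=\sum_{j\in\mathbb Z}e^{2\pi ijU}J_j(y),\qquad J_j(y)=\int\chi(s)\,e^{i(ye^s-2\pi js/h)}ds,$$

with $J_0=J$.

Van der Corput's lemma states that $|\int\chi e^{i\varphi}|\le C\|\chi'\|_{L^1}\,b^{-1/2}$ if $|\varphi''|\ge b$ on an interval containing the support of $\chi$ (Stein, 1993, Chapter VIII). Hence $|J_j(y)|\le C|y|^{-1/2}$. We use this for the indices $0<|j|<2h|y|$, of which there are at most $4h|y|$.

For the other nonzero indices, the derivative of the phase has modulus at least $(2\pi-2)|j|/h$, and its higher derivatives have modulus at most $2|j|/h$. Two integrations by parts give $|J_j(y)|\le Ch^2/j^2$. Therefore, for $|y|\le2\lambda$,

$$\mathbb E\,Q_U(y)=J(y),\qquad\mathbb E|Q_U(y)-J(y)|^2=\sum_{j\ne0}|J_j(y)|^2\le Ch,\qquad|Q_U(y)-J(y)|\le Ch\sqrt\lambda.$$

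*Step 3: averaging.* Let $\Lambda=\log(20/\varepsilon^2)$, and let $\bar Q$ be the average of $k=\lceil Nh\Lambda\rceil$ independent copies of $Q_U$. Take an $\varepsilon$-net of $[-2\lambda,2\lambda]$ with at most $5/\varepsilon^2$ points. By Bernstein's concentration inequality and a union bound, with probability at least $1/2$ every point of the net satisfies

$$|\operatorname{Re}(\bar Q-J)|\le C\Big(\sqrt{\frac{h\Lambda}k}+\frac{h\sqrt\lambda\,\Lambda}k\Big)\le\frac{C\sqrt\lambda}N.$$

The last step uses $\lambda\ge N$. Both $\bar Q$ and $J$ are $C$-Lipschitz, and $\varepsilon\le\sqrt\lambda/N$, so the bound extends to the whole interval.

Fix such a sample at each scale $N\le\lambda\le1/\varepsilon$. The total sampling error is at most $\sum_{\lambda\ge N}C/(N\sqrt\lambda)\le CN^{-3/2}\le C\varepsilon$. Thus $|x|$ is within $C\varepsilon$ on $[-2,2]$ of a function

$$P(x)+\sum_\omega a_\omega\cos\omega x,$$

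where $\deg P\le CN$, $|P|\le C$ on $[-2,2]$, $\sum|a_\omega|\le C$, and all $\omega\le4/\varepsilon$.

*Step 4: the frame.* Extend each progression downward until its next term would fall below $\varepsilon^{10}$. There are $O(\log(1/\varepsilon))$ scales, each with $k=O(Nh\Lambda)$ progressions of length $O(h^{-1}\log(1/\varepsilon))$.

Let $V$ be spanned by the sines and cosines of these frequencies and by the polynomials of degree at most $CN$. This frame has $O(N\log^3(1/\varepsilon))$ elements.

For $t\in[-1,1]$, put $v_t(g)=P(g-t)+\sum_\omega a_\omega\cos\omega(g-t)$. Every term of $v_t\circ b_w$ lies in $V$, except for those whose frequency $\gamma^{|w|}\omega$ is below $\varepsilon^{10}$. Hence $\tau\le C\varepsilon^{10}$. Markov's inequality for polynomials gives $|P'|\le CN^2$, so $[v_t]\le C\varepsilon^{-2}$.

By Theorem 1, the sketch computes $\mathbb E\,v_t(G)$ within $CH\varepsilon^4\le C\varepsilon$, simultaneously for all $t$. It computes the mean exactly, because $V$ contains the affine functions. $\square$
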